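# Product Ranking for Impatient Customers under Arbitrary Random Utilities: A Sharp Approximation Threshold for Patience with Increasing Failure Rate

Claude

*Autonomous unpublished manuscript*

We study the choice model with impatient customers of Gao et al. (2021) when the utilities have an arbitrary joint distribution, given as a list of customer types, and each stage has a capacity. A customer buys in the first stage that contains a product she prefers to the outside option, unless her patience runs out first. Patience is independent of the utilities. With a single uncapacitated stage, this problem has no constant-factor approximation unless P = NP. We show that sequential selection changes the picture. If each stage holds one product and the patience level has an increasing failure rate, then the threshold for polynomial-time approximation of the optimal expected revenue is exactly

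$$c^*=\exp\Big(-\int_0^\infty \frac{a}{(1+a)(e^a-1)}\,da\Big)\approx 0.430.$$

For each fixed $\epsilon>0$, we give a $(c^*-\epsilon)$-approximation algorithm, and we prove that $c^*+\epsilon$ is NP-hard to achieve, even under geometric patience. The same constant governs stages of any common size when the mean patience level is large relative to the logarithm of the ratio of the largest to the smallest revenue. More generally, for every patience distribution we identify the threshold with the worst-case gap of a deterministic scheduling problem. This identification is exact when the patience levels, or the stage capacities, are scaled up. Without a condition on patience, no constant factor is achievable unless P = NP.

## 1. Introduction

Online retailers show their products a page at a time, and customers often take the first product that is good enough. Gao et al. (2021) capture this behavior with a random utility model in which a customer keeps one outside option throughout her visit and gives up after a random number of stages. When the utilities are independent Gumbel random variables and the stages have unlimited capacity, they show that it is optimal to offer the products in decreasing order of revenue. They also show that this structure breaks down once each stage has a capacity, and they leave that problem open.

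Real pages have capacities, and real customer populations mix many segments with different tastes. It is therefore natural to ask how much of the tractability of this model comes from the Gumbel distribution and how much comes from sequential selection itself. For classical assortment optimization, distributional assumptions are essential. Under a general random utility model with $n$ products, that problem is NP-hard to approximate within a factor of $n^{1-\epsilon}$ (Aouad et al. 2018).

In the sequential model, two forces pull against each other. Popular products should come early, before the customer leaves. Expensive products should also come early, before a cheap product takes their customers. Under arbitrarily correlated utilities, a few cheap products can remove almost all of the demand for an expensive one. We determine exactly what this conflict costs a polynomial-time algorithm.

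### 1.1 Main Contributions

In all of our results, the joint distribution of the utilities is arbitrary and is given as a list of customer types. The patience level is independent of the utilities.

*A Sharp Threshold for Ranking*. Suppose that each stage holds one product and the patience level has an increasing failure rate (IFR). For each fixed $\epsilon>0$, we obtain a $c^*-\epsilon$ fraction of the optimal expected revenue in polynomial time, and we show that obtaining $c^*+\epsilon$ is NP-hard (Theorem 6.1). To our knowledge, no constant factor was known for this problem, even under geometric patience.

*One Algorithm for All Patience Distributions and Capacities*. We turn a linear programming solution into a deterministic scheduling problem, solve that problem, and round the schedule to a revenue-ordered sequence of assortments. Up to $\epsilon$, the performance guarantee is a constant $\gamma$ that is defined through the scheduling problem and does not involve the utilities (Theorem 3.1).

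*Matching Hardness*. We embed every instance of the scheduling problem in an NP-hard assortment problem. As a result, $\gamma$ is the exact threshold in two settings (Theorem 4.1). The first is ranking under any patience distribution, scaled by a factor that is part of the input. The second has any fixed patience distribution, any fixed number of distinct revenues, and capacities scaled by such a factor. Revenue-ordered solutions are not optimal under capacities, but in these settings no polynomial-time algorithm has a better worst-case guarantee than ours, which uses only such solutions.

*Evaluating the Threshold*. We show that $c^*$ is the smallest value of $\gamma$ over log-concave survival functions, and that the exponential function attains it (Theorem 5.1). For IFR patience with mean $\mu$, any common stage capacity, and revenue ratio $\rho$, our guarantee tends to $c^*$ as $\mu/(1+\log\rho)$ grows (Theorem 6.3). Restrictions of both kinds are needed for a constant factor (Proposition 6.4).

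### 1.2 Literature Review

The model is due to Gao et al. (2021). With one product per stage and a deterministic patience level, Gallego and Berbeglia (2021) observe that the chosen products should be shown in decreasing order of revenue under any random utility model. The revenue is then a monotone submodular function of the chosen set, so the greedy algorithm gives $1-1/e$. Random patience removes this structure.

When the products are acceptable independently of each other, ranking reduces to the cascade model; see Kempe and Mahdian (2008). For that model, Chen et al. (2021) obtain $1/e$ under IFR patience, and Brubach et al. (2021) obtain $1/2$ under any patience distribution. Independence already fails in the model of Gao et al. (2021), because all products face the same random outside option. Ferreira et al. (2022) and Asadpour et al. (2023) allow correlated preferences and maximize the probability of a click or purchase, for which the latter obtain the optimal factor $1-1/e$. With that objective, it does not matter which product takes a customer.

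Liu et al. (2020) and Feldman and Segev (2022) study multi-stage logit models that redraw the outside option in each stage. In Gallego et al. (2020) and Aouad and Segev (2021), the customer views a random number of pages and then chooses among everything she has seen. For a single stage, Berbeglia and Joret (2020) analyze revenue-ordered assortments under general choice models, and Bowers et al. (2025) give an approximation scheme under independent utilities.

We borrow several ideas. Our linear program and its independent rounding follow the standard treatment of coverage and location problems (Cornuéjols et al. 1977, Calinescu et al. 2011). Giving each piece of a fractional solution the same share of its value is in the spirit of Alaei (2014). Our reduction uses the coverage gap of Feige (1998), in the form proved by Ezra et al. (2024). Feige et al. (2004) use this gap for an ordering problem. We combine it with the usual list-decoding argument for Label Cover, and with widely separated revenues and customers who prefer cheap products, as in Aouad et al. (2018).

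### 1.3 Organization

Section 2 gives the model and the scheduling problem. Section 3 develops the algorithm, and Section 4 proves the matching hardness. Section 5 evaluates the threshold for log-concave survival functions. Section 6 draws the consequences for IFR patience.

## 2. Random Utility Model with Impatient Customers

There are $n$ products, and product $i$ has revenue $r_i>0$. We let $K$ be the number of distinct revenues and $\rho=\max_i r_i/\min_i r_i$. There are $m$ stages with capacities $\boldsymbol b=(b_1,\ldots,b_m)$, where $b_k\in\{1,\ldots,n\}$. A solution is a sequence of disjoint assortments $(S_1,\ldots,S_m)$ with $|S_k|\le b_k$. We call the case $\boldsymbol b=\boldsymbol 1$ the *ranking problem*.

A customer has utilities $U_0,U_1,\ldots,U_n$, with no ties, where $U_0$ belongs to the outside option. Her *acceptable set* is $A=\{i:U_i>U_0\}$. Her patience level $Y\in\{1,\ldots,m\}$ is independent of the utilities. We write $\lambda_k=\mathbb P\{Y\ge k\}$, with $\lambda_m>0=\lambda_{m+1}$, and $\mu=\mathbb E\{Y\}=\sum_k\lambda_k$. The patience level is IFR if $\lambda_{k+1}/\lambda_k$ is nonincreasing in $k$. It is *geometric* if this ratio is constant for $k<m$.

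Let $k$ be the first stage with $S_k\cap A\ne\varnothing$. If this stage exists and $Y\ge k$, then the customer buys her favorite product in $S_k$. Otherwise, she buys nothing. We use $z^*$ to denote the largest expected revenue of a solution.

The input lists the customer types. Type $\theta$ has a probability $p_\theta$ and a preference order, which determines its acceptable set $A_\theta$. All input numbers are rational.

A model that we can only sample from can be put in this form at a small additive cost. There are at most $(m+1)^n$ solutions. By Hoeffding's inequality, $O((n\log(m+1)+\log(1/\delta))/\epsilon^2)$ sampled customers estimate all of their revenues within $\epsilon\max_i r_i$, with probability $1-\delta$. Our guarantees then hold with an additive loss of $2\epsilon\max_i r_i$.

**A Scheduling Problem:**

A *profile* is a nonincreasing, right-continuous function $\ell:[0,\infty)\to[0,1]$ with $\ell(0)>0$. Letting $B_k=b_1+\ldots+b_k$ and $B_0=0$, we identify stage $k$ with the time interval $[B_{k-1},B_k)$. The profile $\ell_{\boldsymbol\lambda,\boldsymbol b}$ equals $\lambda_k$ on stage $k$ and vanishes from $B_m$ on.

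A *job set* $\mathcal J$ is a finite, nonempty collection of jobs. Job $j$ has a size $x_j>0$, a rate $w_j>0$ and a class $g_j\in\{1,2,\ldots\}$. A *schedule* gives the jobs disjoint sets of times $T_j\subseteq[0,\infty)$, each a finite union of bounded intervals $[t,t')$. Letting $D_j(t)=|T_j\cap[0,t)|$, the value of the schedule is

$$\sum_{j\in\mathcal J} w_j\int_{T_j}\ell(t)\,e^{-D_j(t)/x_j}\,dt. \tag{1}$$

Thus, a job earns at a rate that decays as it is processed. We use two other forms of (1). Let $d_j(v)=|\{t\in T_j:\ell(t)>v\}|$. The set in this definition is an initial part of $T_j$, so

$$\int_{T_j}\ell(t)\,e^{-D_j(t)/x_j}\,dt=\int_0^\infty x_j\big(1-e^{-d_j(v)/x_j}\big)\,dv. \tag{2}$$

In particular, under the profile $\ell_{\boldsymbol\lambda,\boldsymbol b}$, the value is

$$\sum_{k=1}^m(\lambda_k-\lambda_{k+1})\sum_{j\in\mathcal J}w_jx_j\big(1-e^{-D_j(B_k)/x_j}\big). \tag{3}$$

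A schedule is *ordered* if $T_j$ lies entirely before $T_{j'}$ whenever $g_j<g_{j'}$. It is *admissible* if it is ordered and no stage with $b_k\ge2$ is used by two classes. Let $H(\mathcal J,\ell)$ be the supremum of the value over ordered schedules. Let $H(\mathcal J,\boldsymbol\lambda,\boldsymbol b)$ be the supremum over admissible schedules under the profile $\ell_{\boldsymbol\lambda,\boldsymbol b}$.

We compare these values with a benchmark that has neither the decay nor the order:

$$G(\mathcal J,\ell)=\max\Big\{\sum_{j\in\mathcal J}w_j\int_{I_j}\ell(t)\,dt\;:\;I_j\subseteq[0,\infty)\text{ are disjoint intervals with }|I_j|=x_j\Big\}.$$

The maximum is attained by placing the jobs consecutively in decreasing order of rate. The two constants of interest are

$$\gamma(\ell)=\inf_{\mathcal J}\frac{H(\mathcal J,\ell)}{G(\mathcal J,\ell)},\qquad \gamma_K(\boldsymbol\lambda,\boldsymbol b)=\inf_{\mathcal J\text{ with classes in }\{1,\ldots,K\}}\frac{H(\mathcal J,\boldsymbol\lambda,\boldsymbol b)}{G(\mathcal J,\ell_{\boldsymbol\lambda,\boldsymbol b})}.$$

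When $\boldsymbol b=\boldsymbol 1$, every ordered schedule is admissible, so $\gamma_K(\boldsymbol\lambda,\boldsymbol 1)\ge\gamma(\ell_{\boldsymbol\lambda,\boldsymbol 1})$ for all $K$.

Let $\mathcal J_N$ be obtained from $\mathcal J$ by multiplying the sizes by $N$ and dividing the rates by $N$. Replacing $\mathcal J$ with $\mathcal J_N$ and stretching time by $N$ preserves all values. Therefore, $\gamma(\ell)$ does not depend on the unit of time, and $\gamma_K(\boldsymbol\lambda,N\boldsymbol b)=\gamma_K(\boldsymbol\lambda,\boldsymbol b)$ whenever all $b_k\ge2$.

## 3. Assortment Optimization under Stage Capacities

The next theorem makes no assumption on the utilities, the patience distribution or the capacities.

**Theorem 3.1 (Approximation Algorithm)** *For each $\epsilon>0$, we can find a solution with expected revenue at least $(\gamma_K(\boldsymbol\lambda,\boldsymbol b)-\epsilon)\,z^*$, deterministically and in time polynomial in the input size and $1/\epsilon$.*

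We start from the linear program

$$\max_{\boldsymbol x,\boldsymbol y\ge0}\Big\{\sum_{\theta,i,k}p_\theta\lambda_kr_i\,y_{ik\theta}\;:\;\sum_i x_{ik}\le b_k\ \ \forall k,\quad \sum_{i,k}y_{ik\theta}\le1\ \ \forall\theta,\quad y_{ik\theta}\le\mathbf 1(i\in A_\theta)\,x_{ik}\ \ \forall i,k,\theta\Big\}. \tag{4}$$

Its optimal value is at least $z^*$. To see this, take an optimal sequence of assortments, set $x_{ik}=\mathbf 1(i\in S_k)$, and let $y_{ik\theta}$ indicate that type $\theta$ buys product $i$ in stage $k$ when $Y=m$.

Given an optimal solution to (4), we create a job $j=(i,k)$ for each pair with $\sum_\theta p_\theta y_{ik\theta}>0$. Writing $i(j)=i$ and $y_{j\theta}=y_{ik\theta}$, its size and rate are

$$x_j=x_{ik},\qquad w_j=\frac{r_{i(j)}}{x_j}\sum_\theta p_\theta\, y_{j\theta}.$$

Its class is $g$ if $r_i$ is the $g$-th largest distinct revenue. Call this job set $\mathcal J$. It is empty only in the trivial case $z^*=0$.

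The jobs with second index $k$ fit together in stage $k$, so $G(\mathcal J,\ell_{\boldsymbol\lambda,\boldsymbol b})$ is at least the value of (4). Also, offering product $i$ alone in the first stage earns $r_i\,\mathbb P\{i\in A\}$. Thus,

$$G(\mathcal J,\ell_{\boldsymbol\lambda,\boldsymbol b})\ge z^*,\qquad w_j\le r_{i(j)}\,\mathbb P\{i(j)\in A\}\le z^*. \tag{5}$$

**Lemma 3.2 (From Schedules to Assortments)** *Given an admissible schedule for $\mathcal J$ with rational endpoints, we can find in polynomial time a solution whose expected revenue is at least the value of the schedule.*

*Proof:* For each $k$, draw $b_k$ independent uniform times from stage $k$. A time that falls in $T_j$ places product $i(j)$ in stage $k$. If a product is drawn more than once, we keep only its earliest copy, which changes no purchase. The result is a feasible solution.

Since the schedule is admissible, all products in a stage have the same revenue, and these revenues do not increase from one stage to the next. Neither does $\lambda_k$. Therefore, the payment $Z_\theta$ of type $\theta$, averaged over $Y$, is the *largest* value of $\lambda_kr_i$ over the draws that place some $i\in A_\theta$ in some stage $k$. It is zero if there is no such draw.

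Fix $v>0$. Let $s_k$ be the measure of the times in stage $k$ that would place some $i\in A_\theta$ with $\lambda_kr_i>v$. Writing $d_j=d_j(v/r_{i(j)})$, we have $\sum_ks_k=\sum_{j:\,i(j)\in A_\theta}d_j$. Hence,

$$\mathbb P\{Z_\theta>v\}=1-\prod_k\Big(1-\frac{s_k}{b_k}\Big)^{b_k}\ge1-e^{-\sum_ks_k}\overset{(a)}{\ge}1-e^{-\sum_jy_{j\theta}d_j/x_j}\overset{(b)}{\ge}\sum_jy_{j\theta}\big(1-e^{-d_j/x_j}\big).$$

Here, $(a)$ uses the last constraint in (4), and $(b)$ uses the concavity of $1-e^{-s}$ together with $\sum_jy_{j\theta}\le1$. Integrating over $v$ and using (2), we get

$$\mathbb E\{Z_\theta\}\ge\sum_j\frac{r_{i(j)}\,y_{j\theta}}{x_j}\int_{T_j}\ell_{\boldsymbol\lambda,\boldsymbol b}(t)\,e^{-D_j(t)/x_j}\,dt.$$

Multiplying by $p_\theta$ and adding over the types gives (1).

Lastly, $Z_\theta$ is the maximum of at most $nm$ independent random variables with explicit distributions. We can therefore compute its conditional expectations, and fix the draws one at a time without lowering the expected revenue. ■

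The next lemma solves the scheduling problem by a dynamic program over the classes. Its proof is in Appendix A.

**Lemma 3.3 (Computing a Schedule)** *If $1/\eta$ is a positive integer, then we can find an admissible schedule for $\mathcal J$ whose endpoints are multiples of $\eta$ and whose value is at least $H(\mathcal J,\boldsymbol\lambda,\boldsymbol b)-3\eta\sum_jw_j$. The running time is polynomial in the input size and $1/\eta$.*

**Proof of Theorem 3.1:** Apply Lemma 3.3 with $1/\eta=\lceil3nm/\epsilon\rceil$. There are at most $nm$ jobs, so by (5), the schedule has value at least $\gamma_K(\boldsymbol\lambda,\boldsymbol b)\,z^*-\epsilon z^*$. The result follows from Lemma 3.2. ■

## 4. Hardness of Approximation

Our algorithm loses revenue for two reasons. It samples products independently, and it insists on the revenue order. We show that the combined loss is unavoidable. If the number of stages and the capacities are all fixed, then enumeration solves the problem, so a hardness result must let one of them grow.

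**Theorem 4.1 (Matching Hardness)** *Fix $\epsilon>0$. Each of the following tasks is NP-hard, where the integer $N$ is part of the input.*

*(a) For any fixed $Y$ with rational $\boldsymbol\lambda$, approximating the ranking problem with patience level $NY$ within $\gamma(\ell_{\boldsymbol\lambda,\boldsymbol 1})+\epsilon$.*

*(b) For any fixed $K$, rational $\boldsymbol\lambda$, and $\boldsymbol b$ with all $b_k\ge2$, approximating the problem with patience distribution $\boldsymbol\lambda$, capacities $N\boldsymbol b$ and at most $K$ distinct revenues within $\gamma_K(\boldsymbol\lambda,\boldsymbol b)+\epsilon$.*

*(c) For any fixed $b\ge1$ and $C>0$, approximating the problem with common capacity $b$, geometric patience and $\mu\ge C(1+\log\rho)$ within $\gamma(e^{-t})+\epsilon$.*

By the scale invariance in Section 2, Theorem 3.1 achieves $\gamma(\ell_{\boldsymbol\lambda,\boldsymbol 1})-\epsilon$ in setting (a) and $\gamma_K(\boldsymbol\lambda,\boldsymbol b)-\epsilon$ in setting (b). Both thresholds are therefore exact. All three parts follow from one reduction, which does not depend on the patience distribution or the capacities.

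**Proposition 4.2 (Embedding a Job Set)** *Fix a job set $\mathcal J$ with rational data, classes in $\{1,\ldots,K\}$ and $\sum_jw_jx_j=1$. Fix $\eta$ such that $1/\eta\ge3$ is an integer, and fix a constant $N_0$. Given a 3SAT formula, we can construct in polynomial time an integer $N\ge N_0$, products with at most $K$ distinct revenues and $\rho\le\eta^{-K}$, and customer types, such that the following holds for all $\boldsymbol\lambda$ and $\boldsymbol b$.*

- *If the formula is satisfiable, then $z^*\ge G(\mathcal J_N,\ell_{\boldsymbol\lambda,\boldsymbol b})-|\mathcal J|\,\eta$.*
- *Otherwise, $z^*\le H(\mathcal J_N,\boldsymbol\lambda,\boldsymbol b)+4\eta$.*

The building block is the next lemma, which we prove in Appendix B. It gives each job its own products, along with two random subsets of these products. The *need* is what a customer of this job accepts. The *lure* is what a customer of a more expensive job accepts.

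**Lemma 4.3 (Needs and Lures)** *In the setting of Proposition 4.2, we can construct in polynomial time an integer $N\ge N_0$ with all $x_jN$ integer, disjoint product sets $P_j$ for $j\in\mathcal J$, and two explicit distributions over the subsets of each $P_j$, called the need and the lure of job $j$. Let $F_j(S)$ and $L_j(S)$ be the probabilities that $S\subseteq P_j$ meets the need and the lure, respectively.*

*(a) If the formula is satisfiable, then there is a set $P_j^*\subseteq P_j$ of $x_jN$ products with $L_j(P_j^*)\le\eta$, such that the need contains exactly one member of $P_j^*$ and this member is uniformly distributed.*

*(b) Otherwise, each $S\subseteq P_j$ satisfies $F_j(S)\le1-e^{-|S|/(x_jN)}+\eta$. Moreover, $F_j(S)>\eta$ implies $L_j(S)\ge1-\eta$.*

**Proof of Proposition 4.2:** Each product in $P_j$ has revenue $r_j=R\,\eta^{g_j}$. A customer belongs to job $j$ with probability $w_jx_j/r_j$, where we choose $R$ so that these probabilities add up to one. She draws the need of job $j$ and, independently, the lure of each job $j'$ with $g_{j'}>g_j$. Her acceptable set is the union of these sets. Among acceptable products she prefers the cheaper ones, breaking ties by index.

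Since $|\mathcal J|$ is a constant, there are polynomially many customer types. If a capacity exceeds the number of products, we add products that nobody accepts.

First, suppose that the formula is satisfiable. Take consecutive intervals $I_j$ that attain $G(\mathcal J_N,\ell_{\boldsymbol\lambda,\boldsymbol b})$. They have integer endpoints. Assign the members of $P_j^*$ to the unit slots of $I_j$, and offer each one in the stage containing its slot, if there is such a stage.

With probability at least $1-|\mathcal J|\eta$, independently of her need, a customer of job $j$ finds no offered product in her lures. In that event, her expected payment is $\frac{r_j}{x_jN}\int_{I_j}\ell_{\boldsymbol\lambda,\boldsymbol b}(t)\,dt$. Adding over the jobs gives $z^*\ge(1-|\mathcal J|\eta)\,G(\mathcal J_N,\ell_{\boldsymbol\lambda,\boldsymbol b})$. This suffices because $G\le\sum_jw_jx_j=1$.

Second, suppose that the formula is not satisfiable, and fix any solution $(S_1,\ldots,S_m)$. Define

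$$\kappa_j=\min\big\{k:F_j\big(P_j\cap(S_1\cup\ldots\cup S_k)\big)>\eta\big\},\qquad\bar\kappa_j=\min\{\kappa_{j'}:g_{j'}>g_j\},$$

where the minimum of the empty set is $m+1$. We call the stages $k$ with $\kappa_j\le k<\bar\kappa_j$ the *window* of job $j$. Let $D_{jk}$ be the number of products of $P_j$ offered in the window and no later than stage $k$.

Consider a customer of job $j$, and classify the purchase that she would make with $Y=m$.

1. She buys outside $P_j$. Then she pays at most $\eta\, r_j$.
2. She buys from $P_j$ before stage $\kappa_j$. By the definition of $\kappa_j$, this has probability at most $\eta$.
3. She buys from $P_j$ in stage $\bar\kappa_j$ or later. She prefers cheaper products, so her lures must miss all of the first $\bar\kappa_j$ stages. By Lemma 4.3(b), this has probability at most $\eta$.
4. She buys from $P_j$ in the window. By Lemma 4.3(b), the probability that she does so by stage $k$ is at most $1-e^{-D_{jk}/(x_jN)}+\eta$.

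Conditioning on $Y=k$ and adding over the jobs, the expected revenue is at most

$$4\eta+\sum_{k=1}^m(\lambda_k-\lambda_{k+1})\sum_jw_jx_j\big(1-e^{-D_{jk}/(x_jN)}\big).$$

Now, for each stage $k$ in the window of job $j$, give job $j$ one unit of time in stage $k$ for each product in $P_j\cap S_k$. By (3), the double sum above is the value of this schedule for $\mathcal J_N$. If $g_j<g_{j'}$, then $\bar\kappa_j\le\kappa_{j'}$, so the window of $j$ ends strictly before the window of $j'$ begins. Thus, the schedule is admissible. ■

**Proof of Theorem 4.1:** In each part, choose a job set whose ratio $H/G$ is within $\epsilon/2$ of the relevant infimum. We may take its data to be rational, because rounding sizes and rates down does not increase $H$, and $G$ is continuous in them. Scale the rates so that $\sum_jw_jx_j=1$, and apply Proposition 4.2.

In parts (a) and (b), scale invariance shows that the two bounds in the proposition equal $G-|\mathcal J|\eta$ and $H+4\eta$, where $G>0$ and $H$ are the values for the chosen job set. For small $\eta$, an algorithm with the stated guarantee earns more than $H+4\eta$ exactly when the formula is satisfiable.

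In part (c), use $m=N^2$ and $\lambda_k=(1-b/N)^{k-1}$. As $N$ grows, $\ell_{\boldsymbol\lambda,\boldsymbol b}(Nt)$ converges to $e^{-t}$ uniformly. A uniform change of $\delta$ in the profile changes $G$ and the value of each schedule by at most $\delta$, and admissible schedules are ordered. Thus, the same argument applies once $N_0$ is large. Furthermore, $\mu$ tends to infinity with $N$, whereas $\rho\le\eta^{-K}$. ■

## 5. The Threshold under Log-Concave Profiles

A profile is *log-concave* if $\log\ell$ is concave on the interval where $\ell$ is positive. For the profile $\ell(t)=\mathbf 1(t<1)$ of deterministic patience, we have $\gamma(\ell)=1-1/e$. Giving job $j$ an interval of length $|I_j\cap[0,1)|$ proves the lower bound, and a single job of size one proves the upper bound. The next theorem identifies the worst log-concave profile.

**Theorem 5.1 (Log-Concave Profiles)** *Each log-concave profile satisfies $\gamma(\ell)\ge c^*$. Furthermore, $\gamma(e^{-t})=c^*$.*

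For the lower bound, we put a price on time and give each job a budget that depends on its position in the benchmark. The jobs then buy time in class order. We need two things. Each job must earn a $c^*$ fraction of its benchmark value wherever it starts, and the budgets must not exceed the total price of the time available.

To define the prices and budgets, for $a>0$, let

$$\alpha(a)=\int_0^a\frac{s\,ds}{(1+s)(e^s-1)},\qquad\beta(a)=\int_a^\infty\frac{ds}{(1+s)(e^s-1)}.$$

The function $\alpha$ increases from $0$ to $\bar\alpha=\log(1/c^*)$, and $\beta$ decreases from $\infty$ to $0$. Both $\alpha(a)-\beta(a)$ and $\log(1-e^{-a})$ have derivative $1/(e^a-1)$. Comparing their limits at infinity gives

$$1-e^{-a}=c^*\,e^{\alpha(a)-\beta(a)}. \tag{6}$$

We define continuous nonincreasing functions $\phi$ and $\psi$ on $[0,\infty)$ by

$$\phi(\alpha(a))=\frac1{1+a},\qquad\psi(\beta(a))=\frac a{1+a},$$

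with $\phi(0)=\psi(0)=1$ and $\phi=0$ on $[\bar\alpha,\infty)$. The next lemma, proved in Appendix C, gives the two properties that we need.

**Lemma 5.2 (Prices and Budgets)**

*(a) For all $u\in[0,\bar\alpha)$ and $s\ge0$, we have $1-e^{-\psi(s)/\phi(u)}\ge c^*e^{u-s}$.*

*(b) We have $\int_0^\infty\phi=\int_0^\infty\psi<\infty$. There exists $s_0>0$ such that $\phi\ge\psi$ on $[0,s_0]$ and $\phi\le\psi$ on $[s_0,\infty)$.*

**Proof of the Lower Bound in Theorem 5.1:** Normalize $\ell(0)=1$, and let $[0,T)$ be the interval where $\ell>0$. On this interval, $\Lambda=-\log\ell$ is continuous, convex and nondecreasing. Set $\widetilde\phi=\phi\circ\Lambda$ and $\widetilde\psi=\psi\circ\Lambda$ on $[0,T)$, and set both to zero from $T$ on.

First, we claim that

$$\int_0^X\widetilde\psi(t)\,dt\le\int_0^X\widetilde\phi(t)\,dt\qquad\forall\,X\ge0. \tag{7}$$

It is enough to consider $X<T$. If $\Lambda(X)\le s_0$, then the integrands are ordered pointwise. Otherwise, let $t_0$ satisfy $\Lambda(t_0)=s_0$, and let $\nu>0$ be the right derivative of $\Lambda$ at $t_0$. Both $\widetilde\phi-\widetilde\psi$ and $\nu-\Lambda'$ are nonnegative before $t_0$ and nonpositive after it. Therefore,

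$$\nu\int_0^X(\widetilde\phi-\widetilde\psi)\,dt\;\ge\;\int_0^X(\widetilde\phi-\widetilde\psi)\,\Lambda'\,dt\;=\;\int_0^{\Lambda(X)}(\phi-\psi)\,ds\;\ge\;0,$$

where the last step uses Lemma 5.2(b). So, the claim holds.

Second, we construct a schedule. Fix a job set, and let the intervals $I_j=[t_j,t_j+x_j)$ attain $G(\mathcal J,\ell)$. Starting at time zero, process the jobs one after another in class order. Give job $j$ the shortest interval $T_j=[u_j,u_j')$ that satisfies $\int_{T_j}\widetilde\phi=\int_{I_j}\widetilde\psi$. By (7), this is possible for all jobs.

Third, we bound what job $j$ earns. For $t\in I_j\cap[0,T)$, define $u(t)\in T_j$ by

$$\int_{u_j}^{u(t)}\widetilde\phi=\int_{t_j}^t\widetilde\psi.$$

Since $\widetilde\psi>0$ on $[0,T)$, the right side is strictly less than $\int_{I_j}\widetilde\psi$. As $\widetilde\phi$ is nonincreasing, it follows that $\widetilde\phi(u(t))>0$. Thus, $u$ is continuously differentiable, with derivative $\dot u(t)=\widetilde\psi(t)/\widetilde\phi(u(t))$. Applying Lemma 5.2(a) at the points $\Lambda(u(t))$ and $\Lambda(t)$ gives

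$$\ell(u(t))\,\big(1-e^{-\dot u(t)}\big)\ge c^*\,\ell(t). \tag{8}$$

For $v>0$, let $Q_v=\{t\in I_j\cap[0,T):\ell(u(t))>v\}$. We have $\int_{Q_v}\dot u\le d_j(v)$. Jensen's inequality on $I_j$, applied to the function that equals $\dot u$ on $Q_v$ and zero elsewhere, yields

$$\int_{Q_v}\big(1-e^{-\dot u(t)}\big)\,dt\le x_j\big(1-e^{-d_j(v)/x_j}\big).$$

Integrating over $v$, and using (8) on the left and (2) on the right, we obtain

$$c^*\int_{I_j}\ell(t)\,dt\le\int_{T_j}\ell(t)\,e^{-D_j(t)/x_j}\,dt.$$

Multiplying by $w_j$ and adding over the jobs gives $H(\mathcal J,\ell)\ge c^*G(\mathcal J,\ell)$. ■

**Proof of Tightness in Theorem 5.1:** Let $\ell(t)=e^{-t}$. For $t>0$, set

$$a(t)=\beta^{-1}(t),\qquad V(t)=\frac{e^{\alpha(a(t))}}{1+a(t)}.$$

The function $a$ is decreasing, with $a'=-(1+a)(e^a-1)$. It follows that $V'=V\,(e^a-1-a)$. Thus, $V$ is increasing, and its limit at infinity is one.

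Take points $0<t_0<t_1<\ldots<t_M$ with common spacing $x$. For $j=1,\ldots,M$, job $j$ has size $x$, rate $w_j=V(t_{j-1})\,e^{a(t_j)}$ and class $M+1-j$. Let $H_j$ be the best value of an ordered schedule for jobs $1,\ldots,j$. We show by induction that $H_j\le V(t_j)$, starting from $H_0=0$.

Idle time never helps. Therefore, we may assume that job $j$ runs on some interval $[0,d)$ and the other jobs follow. Writing $V_{j-1}=V(t_{j-1})$, we get

$$\begin{aligned}H_j&\le\sup_{d\ge0}\Big\{\int_0^dw_je^{-s/x}e^{-s}\,ds+e^{-d}\,V_{j-1}\Big\}\le V_{j-1}+\int_0^\infty\big(w_je^{-s/x}-V_{j-1}\big)^+ds\\&=V_{j-1}+x\,V_{j-1}\big(e^{a(t_j)}-1-a(t_j)\big)\overset{(a)}{\le}V_{j-1}+\int_{t_{j-1}}^{t_j}V'(t)\,dt=V(t_j),\end{aligned}$$

where $(a)$ holds because $V$ is increasing and $a$ is decreasing. Hence, $H(\mathcal J,\ell)\le1$.

On the other hand, choosing $I_j=[t_{j-1},t_j)$ shows that $G(\mathcal J,\ell)\ge\sum_jw_j\int_{t_{j-1}}^{t_j}e^{-t}dt$. Let $x\to0$ with the endpoints fixed, and then let $t_0\to0$ and $t_M\to\infty$. The last sum tends to

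$$\int_0^\infty V(t)\,e^{a(t)-t}\,dt=\int_0^\infty\frac{e^{\alpha(a)-\beta(a)}\,e^a}{(1+a)^2(e^a-1)}\,da\overset{(b)}{=}\frac1{c^*}\int_0^\infty\frac{da}{(1+a)^2}=\frac1{c^*},$$

where $(b)$ uses (6). Thus, $\gamma(e^{-t})\le c^*$. ■

## 6. Patience Levels with Increasing Failure Rate

We can now give our main result.

**Theorem 6.1 (Sharp Threshold for Ranking)** *Fix $\epsilon>0$. For the ranking problem with an arbitrary list of customer types and an IFR patience level, there is a deterministic polynomial-time $(c^*-\epsilon)$-approximation algorithm. Obtaining a $(c^*+\epsilon)$-approximation is NP-hard, even when the patience level is geometric.*

The step function $\ell_{\boldsymbol\lambda,\boldsymbol b}$ is generally not log-concave. The next lemma bounds the cost of smoothing it.

**Lemma 6.2 (Discrete Patience Levels)** *If the patience level is IFR, then $\gamma_K(\boldsymbol\lambda,\boldsymbol 1)\ge c^*(1-1/\mu)$ for all $K$. If the stages have any common capacity, then $\gamma_K(\boldsymbol\lambda,\boldsymbol b)\ge c^*(1-K/\mu)$.*

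*Proof:* Let $s=1$ for the first statement and $s=K$ for the second. We may assume that $s<\mu$, so $s<m$. Rescale time so that the stages have length one, and call the resulting profile $\ell$.

Let $\widehat\ell$ interpolate the points $(k-1,\lambda_k)$ log-linearly on $[0,m-1)$ and vanish afterwards. This profile is log-concave, and $\ell(t+1)\le\widehat\ell(t)\le\ell(t)$.

We can make any ordered schedule admissible while delaying each of its parts by at most $s-1$. When $\boldsymbol b=\boldsymbol 1$, no delay is needed. Otherwise, we postpone each class after the first, along with everything that follows it, to the next stage boundary. Therefore, Theorem 5.1 gives

$$H(\mathcal J,\boldsymbol\lambda,\boldsymbol b)\;\ge\;H\big(\mathcal J,\widehat\ell(\cdot+s-1)\big)\;\ge\;c^*\,G\big(\mathcal J,\widehat\ell(\cdot+s-1)\big)\;\ge\;c^*\,G\big(\mathcal J,\ell(\cdot+s)\big).$$

By the IFR property, $\ell(t+s)/\ell(t)$ is nonincreasing on $[0,m)$. Thus, for each $X>0$,

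$$\frac{\int_0^X\ell(t+s)\,dt}{\int_0^X\ell(t)\,dt}\;\ge\;\frac{\int_0^m\ell(t+s)\,dt}{\int_0^m\ell(t)\,dt}\;\ge\;1-\frac s\mu.$$

Since the benchmark places the jobs in decreasing order of rate, $G(\mathcal J,\ell)$ is a nonnegative combination of integrals $\int_0^X\ell$, with coefficients that do not depend on $\ell$. Hence, $G(\mathcal J,\ell(\cdot+s))\ge(1-s/\mu)\,G(\mathcal J,\ell)$. ■

**Proof of Theorem 6.1:** The hardness follows from Theorem 4.1(c) with $b=1$ and Theorem 5.1. For the algorithm, if $\mu\ge2/\epsilon$, then we use Theorem 3.1 with accuracy $\epsilon/2$, together with Lemma 6.2.

If $\mu<2/\epsilon$, then we let $h=\lceil2/\epsilon^2\rceil$ and enumerate the at most $(n+1)^h$ solutions that use only the first $h$ stages. This is exact when $m\le h$. Otherwise, $\lambda_{h+1}\le\mu/(h+1)\le\epsilon$, and the IFR property gives $\lambda_{h+k}\le\lambda_{h+1}\lambda_k\le\epsilon\lambda_k$.

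Consider the products that an optimal solution offers after stage $h$. Delete the first $h$ stages and move these products forward by $h$ stages. Each of their purchase probabilities grows by a factor of at least $1/\epsilon$, and the new solution earns at most $z^*$. Thus, they contribute at most $\epsilon z^*$ to the optimal solution, and the enumeration earns at least $(1-\epsilon)\,z^*$. ■

**Stages with Several Products:**

Within a larger stage, the customer picks her favorite product, which may be the cheapest one. The next theorem shows that this costs little when customers view enough stages.

**Theorem 6.3 (Stages of Any Common Size)** *Suppose that the patience level is IFR and all stages have the same capacity. In time polynomial in the input size and $1/\epsilon$, we can obtain a fraction*

$$c^*\Big(1-2\sqrt{\tfrac{\log\rho}{\mu}}-\tfrac1\mu\Big)-\epsilon$$

*of the optimal expected revenue. For each fixed capacity and each fixed $C,\epsilon>0$, obtaining a fraction $c^*+\epsilon$ is NP-hard, even when $\mu\ge C(1+\log\rho)$.*

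*Proof:* The hardness follows from Theorems 4.1(c) and 5.1. If $\rho=1$, then the guarantee follows from Theorem 3.1 and Lemma 6.2 with $K=1$.

Otherwise, let $\zeta=\sqrt{(\log\rho)/\mu}$. Split the revenues into $K\le1+(\log\rho)/\zeta$ groups, within which they differ by a factor of at most $e^\zeta$. Replace each revenue with the smallest one in its group. This does not change any choice, and it lowers the revenue of each solution by a factor of at most $e^\zeta$.

By Theorem 3.1 and Lemma 6.2, we obtain a fraction $c^*e^{-\zeta}(1-K/\mu)-\epsilon$. This is at least $c^*(1-\zeta-K/\mu)-\epsilon$, and $K/\mu\le1/\mu+\zeta$. ■

The next proposition, proved in Appendix D, explains why Theorem 6.3 restricts the revenues and why Theorem 6.1 restricts the patience distribution.

**Proposition 6.4 (Limits of Constant Factors)**

*(a) For IFR patience and a common capacity of at least two,*

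$$\tfrac{c^*}{8}\min\{1,\mu/K\}\le\gamma_K(\boldsymbol\lambda,\boldsymbol b)\le\min\{1,\mu/K\}.$$

*(b) The infimum of $\gamma(\ell_{\boldsymbol\lambda,\boldsymbol 1})$ over rational patience distributions is zero. Thus, by Theorem 4.1(a), the ranking problem with unrestricted patience has no polynomial-time constant-factor approximation unless P = NP.*

Part (b) contrasts with the cascade model, where Brubach et al. (2021) obtain $1/2$ for every patience distribution.

## 7. Conclusions

When each stage holds one product and patience is IFR, sequential selection makes revenue maximization approximable within a constant under every random utility model, and the best constant is $c^*$. The decimal value $0.430$ comes from numerical integration, and no proof relies on it.

Several questions remain. Our linear program and its rounding use the independence between patience and utilities, and we do not know the threshold when each segment has its own IFR patience distribution. We have evaluated $\gamma(\ell)$ in closed form only for deterministic and exponential profiles. Lastly, the hard instances have widely separated revenues, so better constants may be possible when $\rho$ is small.

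## Appendix A: Proof of Lemma 3.3

Call $w_jx_j(1-e^{-D/x_j})$ the *reward* of job $j$ after $D$ units of time. It is increasing and concave in $D$, with slope at most $w_j$. Let $\mathcal T$ be the set of multiples of $\eta$ in $[0,B_m]$ that are not interior to a stage with $b_k\ge2$.

For a class $g$ and $\tau\le\tau'$ in $\mathcal T$, fill $[\tau,\tau')$ greedily. Each successive interval of length $\eta$ goes to the job of class $g$ whose reward increases the most. By concavity, after any number of steps, this rule maximizes the total reward over all allocations of the elapsed time in multiples of $\eta$.

Let $\mathrm{Val}_g(\tau,\tau')$ be the value of this partial schedule, taken to be zero for an empty class. With $\Psi_{K+1}=0$, we solve

$$\Psi_g(\tau)=\max_{\tau'\in\mathcal T,\ \tau'\ge\tau}\big\{\mathrm{Val}_g(\tau,\tau')+\Psi_{g+1}(\tau')\big\}.$$

This takes polynomial time, since $|\mathcal T|\le nm/\eta+1$. It gives an admissible schedule of value $\Psi_1(0)$.

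Now, consider any admissible schedule, truncated to $[0,B_m)$. Let $t_g$ be the supremum of the times used by classes $1,\ldots,g$, or zero if there are none. If $t_g$ is interior to a stage with $b_k\ge2$, then no later class uses that stage, so we move $t_g$ to the end of the stage. With $t_0=0$, class $g$ lies in $[t_{g-1},t_g)$.

Round each $t_g$ down to a multiple $\tau_g$ of $\eta$. Then $\tau_g\in\mathcal T$. For each $k$, the part of $[\tau_{g-1},\tau_g)$ before $B_k$ is at most $\eta$ shorter than the part of $[t_{g-1},t_g)$ before $B_k$.

Replace each $D_j(B_k)$ with the largest multiple of $\eta$ that does not exceed $(D_j(B_k)-\eta)^+$. For each class, the new amounts fit in the rounded interval, and job $j$ loses at most $2\eta w_j$ of its reward. The greedy rule does at least as well, for all $k$ simultaneously. By (3), we get $\Psi_1(0)\ge H(\mathcal J,\boldsymbol\lambda,\boldsymbol b)-2\eta\sum_jw_j$.

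Evaluating the exponentials to polynomially many bits keeps the additional error below $\eta\sum_jw_j$. ■

## Appendix B: Proof of Lemma 4.3

We use two known polynomial-time reductions from 3SAT.

**Coverage** (Ezra et al. 2024, Proposition 3.2, extending Feige 1998). For fixed $\eta\in(0,1/e)$ and $M>1$, the reduction outputs an integer $q$ and a family of subsets of a finite universe, each containing exactly a $1/q$ fraction of the universe. If the formula is satisfiable, then some $q$ of the sets cover the universe. Otherwise, for each $s\le Mq$, any $s$ of the sets cover at most a $1-e^{-s/q}+\eta$ fraction. We take $M=\log(1/\eta)$, so the last bound holds for all $s$.

**Label Cover** (Arora et al. 1998, Raz 1998). For fixed $\delta>0$, there is a fixed label set $\Sigma$ for which the reduction outputs a bipartite graph with edge set $E$, along with a set of allowed label pairs for each edge. If the formula is satisfiable, then some labeling of the vertices gives every edge an allowed pair. Otherwise, each labeling does so for at most a $\delta$ fraction of the edges. We take $\delta=\eta^5/(8\log^2(1/\eta))$. By adding unused labels, we may assume that $\eta|\Sigma|$ is an integer.

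**Construction:** Apply both reductions to the given formula. Let $Q\ge N_0$ be a fixed integer such that all $x_jQ$ are integers, and set $N=Qq|E|$.

The set $P_j$ has one product for each tuple $(h,C,uv,\sigma)$. Here, $h\in\{1,\ldots,x_jQ\}$, $C$ is a set in the family, $uv\in E$, and $\sigma$ is an allowed pair for $uv$.

To draw the need, choose an index $h$, an element $\omega$ of the universe and an edge $uv$, uniformly and independently. The need consists of the products $(h,C,uv,\sigma)$ with $\omega\in C$.

To draw a *basic lure*, choose a uniform edge, a uniform endpoint $v$ of it, and a uniform label. The basic lure consists of the products whose edge is incident to $v$ and whose pair gives this label to $v$. The lure is the union of $\eta|\Sigma|$ independent basic lures. Both the need and the lure have supports of polynomial size.

**Part (a):** The $q$ covering sets partition the universe, because each contains a $1/q$ fraction of it. Let $P_j^*$ consist of the tuples in which $C$ is one of these sets and $\sigma$ is the pair that the satisfying labeling gives to $uv$. Then $|P_j^*|=x_jN$, and the need contains exactly one member of $P_j^*$, which is uniformly distributed.

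These products give only one label to each vertex. Thus, they meet a basic lure with probability $1/|\Sigma|$, and $L_j(P_j^*)\le\eta$ by the union bound.

**Part (b):** If $S$ has $s$ products with a given index $h$ and edge $uv$, then conditional on this pair, it meets the need with probability at most $1-e^{-s/q}+\eta$. The average of $s$ over all pairs is $|S|/(x_jQ|E|)$. Jensen's inequality gives the first claim.

Next, suppose that $F_j(S)>\eta$. Then more than an $\eta$ fraction of the edges appear in $S$. Let $\Sigma_v$ be the set of labels that the products in $S$ give to vertex $v$. Let $\bar s$ be the mean of $|\Sigma_v|$ when $v$ is a uniform endpoint of a uniform edge.

By Markov's inequality, at most an $\eta/2$ fraction of the edges have $|\Sigma_u|+|\Sigma_v|>4\bar s/\eta$. Label each vertex uniformly from $\Sigma_v$, or arbitrarily if this set is empty. Each of the other edges that appears in $S$ receives an allowed pair with probability at least $1/(|\Sigma_u||\Sigma_v|)\ge(\eta/(2\bar s))^2$. Hence, $\delta\ge\eta^3/(8\bar s^2)$, which means that $\bar s\ge\log(1/\eta)/\eta$.

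The set $S$ meets a basic lure with probability $\bar s/|\Sigma|$. Therefore, $1-L_j(S)\le e^{-\eta\bar s}\le\eta$. ■

## Appendix C: Proof of Lemma 5.2

Let $f(a)=(e^a-1)/a=\sum_{k\ge0}a^k/(k+1)!$. This function is increasing, and $\alpha'(a)=1/((1+a)f(a))$.

**Part (a):** By continuity, we may assume that $u=\alpha(a)$ and $s=\beta(\widehat a)$ for some $a,\widehat a>0$. Fix $\widehat a$, and define $z(a)>0$ by

$$1-e^{-z(a)}=c^*e^{\alpha(a)-\beta(\widehat a)}=(1-e^{-a})\,e^{\beta(a)-\beta(\widehat a)}.$$

The middle expression is less than one, and the second equality uses (6). Since $\beta$ is decreasing, $z(a)-a$ has the same sign as $\widehat a-a$. Differentiating the logarithm of the first equality gives $z'/z=f(z)\,\alpha'(a)$. Thus,

$$\frac{d}{da}\log\frac{z(a)}{1+a}=\frac1{1+a}\Big(\frac{f(z(a))}{f(a)}-1\Big).$$

It follows that $z(a)/(1+a)$ is maximized at $a=\widehat a$, where it equals $\widehat a/(1+\widehat a)$. In other words, $z(a)\,\phi(u)\le\psi(s)$, which is the desired inequality.

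**Part (b):** Substituting $s=\alpha(a)$ in one integral and $s=\beta(a)$ in the other, both become

$$\int_0^\infty\frac{a\,da}{(1+a)^2(e^a-1)}<\infty.$$

By the chain rule,

$$-\phi'(\alpha(a))=\frac{f(a)}{1+a},\qquad-\psi'(\beta(a))=\frac{e^a-1}{1+a}.$$

Differentiating once more, we get

$$\frac{d}{ds}\log(-\phi'(s))\Big|_{s=\alpha(a)}=(1+a)f'(a)-f(a)\ge-\frac12,\qquad\frac{d}{ds}\log(-\psi'(s))\Big|_{s=\beta(a)}=-(1+ae^a)\le-1.$$

The first inequality holds because the power series of $(1+a)f'(a)-f(a)$ has constant term $-1/2$, and its other coefficients are positive.

Thus, $\phi'/\psi'$ is strictly increasing on $(0,\bar\alpha)$. Since $\psi'<0$, the derivative $(\phi-\psi)'=\psi'\,(\phi'/\psi'-1)$ changes sign at most once on this interval, and only from positive to negative.

The function $\phi-\psi$ vanishes at zero, is negative on $[\bar\alpha,\infty)$, and integrates to zero. It must therefore first increase, then decrease, and cross zero at a single point $s_0\in(0,\bar\alpha)$. ■

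## Appendix D: Proof of Proposition 6.4

**Part (a):** For the upper bound, take $K$ jobs in different classes, each with size $1/K$ and rate $K$. They fit together in the first stage, so $G=K$. In an admissible schedule, the jobs start in different stages, and a job that starts in stage $k$ earns at most $\lambda_k$. Thus, $H\le\min\{K,\mu\}$.

For the lower bound, keeping only the $K'$ classes that contribute most to $G$ shows that $\gamma_K\ge(K'/K)\,\gamma_{K'}$ for all $K'\le K$.

If $\mu\ge2$, then we take $K'=\min\{K,\lfloor\mu/2\rfloor\}\ge\min\{K,\mu/4\}$, and Lemma 6.2 gives $\gamma_{K'}\ge c^*/2$.

If $\mu<2$, then we take $K'=1$. The schedule $T_j=I_j$ shows that $\gamma_1\ge1/e$, so $\gamma_K\ge1/(eK)\ge\mu/(2eK)$. Both cases give the stated bound.

**Part (b):** Fix an integer $M\ge2$. Let $\ell=1$ on $[0,1)$, let $\ell=M^{-2j}$ on $[M^{4j-4},M^{4j})$ for $j=1,\ldots,M-1$, and let $\ell=0$ afterwards. This profile has the form $\ell_{\boldsymbol\lambda,\boldsymbol 1}$. For $j=0,\ldots,M-1$, job $j$ has size $M^{4j}$, rate $M^{-2j}$ and class $M-j$.

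Place the jobs consecutively in increasing order of $j$. At least half of job $j$ lies before time $M^{4j}$, where $\ell\ge M^{-2j}$. Thus, $G\ge M/2$.

An ordered schedule processes the jobs in decreasing order of $j$. In any schedule, job $j$ earns at most

$$M^{-2j}\Big(\int_0^{M^{4j}}\ell(t)\,dt+M^{4j}M^{-2j-2}\Big)\le M^{-2j}\Big(\sum_{i=0}^jM^{2i}+M^{2j-2}\Big)\le2.$$

If job $j$ runs for at most $M^{4j-1}$ units of time, then it earns at most $M^{-2j}\int_0^{M^{4j-1}}\ell(t)\,dt\le2/M$.

Consider the first job $j$ that runs for longer, if there is one. Each later job $i<j$ runs only at times where $\ell\le M^{-2j}$, so it earns at most $M^{2i-2j}\le2/M$. Therefore, all jobs but one earn at most $2/M$, which gives $H\le4$ and $\gamma(\ell)\le8/M$. ■
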